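# THE COST OF NONLINEAR COUPLING IN STRONGLY MONOTONE SADDLE-POINT INCLUSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how far inertial methods, or any other deterministic first-order methods, can accelerate smooth, strongly convex–strongly concave problems whose two blocks are weakly coupled. Let $L$ be the Lipschitz constant, $\mu_x,\mu_y\le L/10$ the moduli, and $b\le L$ the coupling constant. We prove that, in infinite-dimensional Hilbert space, every deterministic method needs
$$\Omega\Big(\sqrt{L/\mu_x+L/\mu_y+Lb/(\mu_x\mu_y)}\,\ln(1/\varepsilon)\Big)$$
gradient evaluations in the worst case. This matches the upper bound of Wang and Li up to logarithmic factors. In particular, the optimal rate for quadratic problems cannot be attained in general.

We also measure the coupling by the half-angle $\varphi\in(0,\pi/2)$ of a sector containing the numerical ranges of the Jacobians. The exponent of the condition number in the deterministic complexity is then at least $1/(1+\cos\varphi)$. For sufficiently small $\varphi$, a recursive inertial method attains the exponent $1/2+O(\varphi^2\ln(1/\varphi))$. Hence, for small angles, saddle-point problems are polynomially harder than quadratic ones and polynomially easier than general monotone equations.

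**Keywords:** Monotone inclusions · Saddle points · Inertial methods · Oracle complexity · Lower bounds

**Mathematics Subject Classification (2020)** 65K15 · 90C47 · 90C60

## 1 Introduction

Inertial terms are added to splitting methods in the hope of making them faster. For monotone operators the idea goes back to Alvarez and Attouch (2001). Dong and Zhu (2022) apply it to inclusions of three operators,
$$0\in F(z)+B(z),\qquad F=C+A, \tag{1}$$
and they end by raising the question of how much inertia really gains. In their test problems, $C$ is symmetric and $A$ carries the skew part.

The two extreme cases are understood. Let $\kappa$ be the ratio of the Lipschitz constant of $F$ to its modulus of strong monotonicity. If $F$ is a gradient, inertia reduces the cost from order $\kappa$ to order $\sqrt\kappa$. If the skew part is unrestricted, no such reduction is possible.

In this article we study the cases in between when $F$ is a saddle operator,
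$$F(x,y)=\big(\nabla_x\Phi(x,y),\,-\nabla_y\Phi(x,y)\big), \tag{2}$$
with $\Phi$ strongly convex in $x$ and strongly concave in $y$. A method may evaluate $F$, but it is not given a decomposition of $F$. For quadratic $\Phi$ this is no restriction, because evaluations at $(x,0)$ and $(0,y)$ separate the symmetric part from the skew part. We show that for general $\Phi$ the situation changes by polynomial factors. We consider two ways of measuring the coupling.

The first is absolute: the mixed derivative of $\Phi$ has norm at most $b$. With $L$ the Lipschitz constant of $F$ and $\mu_x,\mu_y$ the moduli, the best bounds known to us are, up to logarithmic factors,
$$\sqrt{\frac L{\mu_x}+\frac L{\mu_y}+\frac{b^2}{\mu_x\mu_y}}\quad\text{(lower)},\qquad \sqrt{\frac L{\mu_x}+\frac L{\mu_y}+\frac{Lb}{\mu_x\mu_y}}\quad\text{(upper)}. \tag{3}$$
The lower bound is due to Zhang et al. (2022) and Ibrahim et al. (2020), and it is attained for bilinear coupling. The upper bound is due to Wang and Li (2020). Theorem 5.1 closes this gap for deterministic methods in infinite dimension, whenever $b\le L$ and $\mu_x,\mu_y\le L/10$. **The upper bound in (3) is the true complexity**, up to logarithmic factors.

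The second is relative: the numerical ranges of the Jacobians lie in the sector $|\arg\lambda|\le\varphi$, where $0<\varphi<\pi/2$. Table 1 gives the exponent of $\kappa$ in the deterministic complexity for $B=0$.

**Table 1:** Exponent of $\kappa$ in a sector of half-angle $\varphi$

| Class | Exponent | Source |
|---|---|---|
| Quadratic $\Phi$ | $\frac12$ | classical, Sect. 6 |
| General $\Phi$ | at least $\frac1{1+\cos\varphi}\ge\frac12+\frac{\varphi^2}8$ | Theorem 5.2 |
| General $\Phi$, small $\varphi$ | at most $\frac12+O(\varphi^2\ln\frac1\varphi)$ | Theorem 4.1 |
| Affine $F$, not necessarily of the form (2) | at least $\frac{\pi}{2\pi-2\varphi}\ge\frac12+\frac\varphi{2\pi}$ | classical, Proposition 5.1 |

Thus the three classes have three different exponents for all sufficiently small $\varphi$. We do not determine the middle exponent exactly. The constants in our upper bound are very large, so it is a complexity result and not a practical proposal.

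Sect. 2 collects definitions and auxiliary facts. Sect. 3 states the inertial method, and Sect. 4 analyzes it. Sect. 5 proves the lower bounds and can be read directly after Sect. 2. Sect. 6 compares the results with earlier work, Sect. 7 applies them to the splitting in (1), and Sect. 8 concludes.

## 2 Preliminary Results

Let $\mathcal H=\mathcal X\times\mathcal Y$ be a product of real Hilbert spaces, with points $z=(x,y)$. We write $s_+=\max\{s,0\}$ and $s_-=\max\{-s,0\}$. The symbols $c_0,c_1,\dots$ denote positive absolute constants.

**Definition 1** Let $\Phi:\mathcal H\to\mathbb R$ be continuously differentiable, $\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in $y$. We call (2) a *saddle operator with moduli* $\mu_x,\mu_y$. It has *coupling at most* $b$ if $\nabla_x\Phi$ is $b$-Lipschitz in $y$ and $\nabla_y\Phi$ is $b$-Lipschitz in $x$.

For two points $(z,w)$ and $(z',w')$ in the graph of an operator on $\mathcal H$, put
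$$E_x=\langle w_x-w'_x,\,x-x'\rangle,\qquad E_y=\langle w_y-w'_y,\,y-y'\rangle.$$

**Definition 2** Let $0<\varphi<\pi/2$ and $\tau=\tan^2(\varphi/2)$. A saddle operator has *angle at most* $\varphi$ if, for all such pairs,
$$E_x+\tau E_y\ge0,\qquad \tau E_x+E_y\ge0. \tag{4}$$

This is weighted monotonicity in the sense of Rosen (1965), required for two choices of weights. The next lemma shows that it is the sector condition written without second derivatives.

**Lemma 2.1** *If $\Phi$ is twice continuously differentiable, the following are equivalent.*

*(i) $F$ satisfies (4).*

*(ii) At every point, $\langle\Phi_{xy}v,u\rangle^2\le\tan^2\varphi\,\langle\Phi_{xx}u,u\rangle\langle-\Phi_{yy}v,v\rangle$ for all $u,v$.*

*(iii) At every point, the numerical range of the complexified Jacobian $F'$ lies in $\{|\arg\lambda|\le\varphi\}$.*

*Proof* Put $\alpha=\langle\Phi_{xx}u,u\rangle$, $\beta=\langle-\Phi_{yy}v,v\rangle$ and $\gamma=\langle\Phi_{xy}v,u\rangle$. By differentiation and by integration along segments, (4) is equivalent to
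$$\alpha+\tau\beta+(1-\tau)\gamma\ge0,\qquad \tau\alpha+\beta-(1-\tau)\gamma\ge0.$$
Replacing $u$ by its real multiples turns each of these into $(1-\tau)^2\gamma^2\le4\tau\alpha\beta$. This is (ii), since $2\sqrt\tau/(1-\tau)=\tan\varphi$.

For complex $(u,v)$, the quadratic form of $F'$ equals $\alpha+\beta+2i\operatorname{Im}\gamma$. Applying (ii) to the pairs $(\operatorname{Re}u,\operatorname{Im}v)$ and $(\operatorname{Im}u,\operatorname{Re}v)$ gives (iii). Applying (iii) to $(su,iv)$, with $s,u,v$ real, gives (ii). ∎

**Definition 3** A *deterministic method with $N$ evaluations* queries $z^0,\dots,z^{N-1}$, receives $F(z^k)$ and, in the case (2), $\Phi(z^k)$, and returns $z^N$. Each $z^k$ may be any function of the earlier answers. For $B=0$, the method has *accuracy* $\varepsilon$ on a class if $\|z^N-z^*\|\le\varepsilon\|z^*\|$ for every $F$ in the class, where $z^*$ is the zero of $F$.

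For the lower bounds we take $\mathcal X=\mathcal Y=\ell^2$. Let $V_k$ be the set of points supported on the first $k$ coordinates of each block. The following argument is standard; see Nemirovski and Yudin (1983) and Carmon et al. (2020).

**Lemma 2.2** *Let $F$ be a saddle operator with zero $z^*$, and suppose that $F(V_k)\subseteq V_{k+s}$ for all $k\ge0$. For every deterministic method with $N$ evaluations, there is a saddle operator $\tilde F$ that obeys the same bounds on the Lipschitz constant, moduli, coupling and angle, and whose zero $\tilde z^*$ satisfies*
$$\|\tilde z^*\|=\|z^*\|,\qquad\|z^N-\tilde z^*\|\ge\operatorname{dist}(z^*,V_{sN}).$$
*The analogous statement holds for affine operators on a single copy of $\ell^2$.*

*Proof* We build an orthonormal sequence in each block. When $z^k$ is presented, the first $sk$ vectors have been chosen. Choose the next $s$ orthogonal to the corresponding blocks of $z^0,\dots,z^k$. After $z^N$, choose all remaining vectors in the same way.

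Let $U$ be the resulting block-diagonal isometry, and put
$$\tilde F(z)=UF(U^*z)+\operatorname{diag}(\mu_x,\mu_y)(z-UU^*z).$$
This is an orthogonal sum of a copy of $F$ and a diagonal operator, so it obeys the same bounds. Its zero is $Uz^*$.

By construction, $U^*z^k\in V_{sk}$. Hence $\tilde F(z^k)$ and the corresponding function value depend only on vectors already chosen, and the construction is consistent. Finally, $\|z^N-Uz^*\|\ge\|U^*z^N-z^*\|$. ∎

We also use the usual potential for Nesterov's method; see d'Aspremont et al. (2021, Chap. 4).

**Lemma 2.3** *Let $P$ be $m$-strongly convex with a $Qm$-Lipschitz gradient and minimizer $v$. Put $t=(\sqrt Q-1)/(\sqrt Q+1)$ and*
$$\mathcal U(\xi,\xi')^2=\tfrac2m\big(P(\xi)-P(v)\big)+\|\xi'+\sqrt Q(\xi-\xi')-v\|^2.$$
*If $\hat\xi=\xi+t(\xi-\xi')$ and $\xi^+=\hat\xi-\nabla P(\hat\xi)/(Qm)$, then $\mathcal U(\xi^+,\xi)^2\le(1-Q^{-1/2})\,\mathcal U(\xi,\xi')^2$.*

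Finally, if $J$ is a resolvent of a maximal monotone operator with a zero $z^*$, then firm nonexpansiveness gives
$$\|Jz-z\|\le\|z-z^*\|. \tag{5}$$

## 3 Method

Let $F$ be $L$-Lipschitz with angle at most $\varphi$. Let $B=\partial f\times\partial g$, where $f,g$ are closed, proper and convex. Then $T=F+B$ is maximal monotone. It also satisfies (4), since $B$ only adds nonnegative terms to $E_x$ and $E_y$.

For $\nu>0$ we construct a procedure $S_\nu(q,z)$. It takes a right-hand side $q$ and a starting point $z$, and returns a pair $(z^+,r)$ such that
$$r\in T(z^+)+\nu z^+-q,\qquad\|r\|\le\tfrac\nu2\|z-(T+\nu I)^{-1}q\|. \tag{6}$$
By strong monotonicity, each such call halves the distance to $(T+\nu I)^{-1}q$.

The procedure is recursive and uses the following *smoothing step* at a point $\bar z$:
$$(z^+,r')=S_{16\nu}(q+15\nu\bar z,\ \bar z),\qquad r=r'-15\nu(z^+-\bar z). \tag{7}$$
Define $Q_0$ by $\tau\log_2Q_0=2^{-27}$.

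**Algorithm 3.1** (the procedure $S_\nu(q,z)$)

**Step 0.** If $\nu\ge3L$, return $z^+=(B+\nu I)^{-1}(q-F(z))$ and $r=F(z^+)-F(z)$. Otherwise, set
$$Q=\min\{Q_0,\max\{16,3L/\nu\}\},\qquad\Lambda=(Q-1)\nu,\qquad t=\frac{\sqrt Q-1}{\sqrt Q+1},$$
$$\ell=\lceil\log_2Q\rceil+18,\qquad K=\lceil4\ell\sqrt Q\rceil.$$

**Step 1.** Apply (7) at $z$. Call the resulting point $z^0=(x^0,y^0)$ and its residual $r^0$.

**Step 2.** Set $\xi^0=\xi^{-1}=x^0$ and $\eta^0=\eta^{-1}=y^0$. For $k=0,\dots,K-1$, compute
$$\hat\xi^k=\xi^k+t(\xi^k-\xi^{k-1}),\qquad\hat\eta^k=\eta^k+t(\eta^k-\eta^{k-1}),$$
and update as follows.

- Apply $S_{Q\nu}(q+\Lambda(\hat\xi^k,y^0),\cdot)$ successively $\ell$ times, starting from $(\hat\xi^k,y^0)$. Let $\xi^{k+1}$ be the $x$-part of the final point.
- Apply $S_{Q\nu}(q+\Lambda(x^0,\hat\eta^k),\cdot)$ successively $\ell$ times, starting from $(x^0,\hat\eta^k)$. Let $\eta^{k+1}$ be the $y$-part of the final point.

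**Step 3.** Apply (7) at $(\xi^K,\eta^K)$ and return the result.

Step 2 consists of two independent inertial proximal iterations. Each moves one block while a proximal term holds the other near its starting value.

## 4 Convergence properties

Throughout this section we make

**Assumption 4.1**

(i) $F$ is an $L$-Lipschitz saddle operator with both moduli equal to $\mu>0$, and $\kappa=L/\mu$.

(ii) $F$ has angle at most $\varphi$, where $0<\varphi\le2^{-14}$. In particular, $Q_0\ge16$.

(iii) $B=\partial f\times\partial g$, with $f,g$ closed, proper and convex.

Fix $\nu$ and $q$, and let $z^*=(x^*,y^*)=(T+\nu I)^{-1}q$. This is the saddle point of
$$\mathcal L(x,y)=\Phi(x,y)+f(x)-g(y)+\tfrac\nu2\|x\|^2-\tfrac\nu2\|y\|^2-\langle q_x,x\rangle+\langle q_y,y\rangle.$$
The key estimate says that holding back one block displaces the other by an amount that grows only logarithmically with the strength $Q$ of the restraint.

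**Lemma 4.1** *Let $r^0\in T(z^0)+\nu z^0-q$ and $R=\|r^0\|/\nu$. Let $Q\ge16$ and $\Lambda=(Q-1)\nu$. If $v$ is the $x$-part of the saddle point of $\mathcal L(x,y)-\frac\Lambda2\|y-y^0\|^2$, then*
$$\|v-x^*\|^2\le\tfrac32\,\tau R^2\log_2Q.$$
*The same holds with the two blocks exchanged.*

*Proof* Let $d(y)=\min_x\mathcal L(x,y)$. Strong convexity and concavity give $\|z^0-z^*\|\le R$ and
$$d(y^*)-d(y^0)\le\sup_y\mathcal L(x^0,y)-\inf_x\mathcal L(x,y^0)\le\nu R^2/2. \tag{8}$$

For $\eta\in\mathcal Y$, let $z(\eta)=(x(\eta),y(\eta))$ be the saddle point of $\mathcal L-\frac\Lambda2\|y-\eta\|^2$, and let $G(\eta)$ be its value. Then $G$ is the concave Moreau envelope of $d$. Hence $G\ge d$, the maximum of $G$ is $G(y^*)=d(y^*)$, and $\nabla G(\eta)=\Lambda(y(\eta)-\eta)$ is $\Lambda$-Lipschitz. Moreover,
$$q-\nu z(\eta)-(0,\nabla G(\eta))\in T(z(\eta)).$$

Write $\Delta$ for the increment between two values of $\eta$. Since $\Delta y=\Delta\eta+\Delta\nabla G/\Lambda$, the two graph points above satisfy
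$$E_x=-\nu\|\Delta x\|^2,\qquad E_y\le-\langle\Delta\nabla G,\Delta\eta\rangle.$$
Thus (4) yields
$$\nu\|\Delta x\|^2\le-\tau\langle\Delta\nabla G,\Delta\eta\rangle. \tag{9}$$

Put $\eta_s=y^0+s(y^*-y^0)$ and $p(s)=G(y^*)-G(\eta_s)$. Then $p(1)=p'(1)=0$, and $0\le p''\le Q\nu R^2$ almost everywhere. Integration by parts and (8) give
$$\int_0^1s\,p''(s)\,ds=p(0)\le\nu R^2/2.$$

Let $J=\lceil\frac12\log_2Q\rceil$, and divide $[0,1]$ at the points $2^{-J},\dots,2^{-1}$. On an interval $[s,2s]$, the right-hand side of (9) equals
$$\tau s\big(p'(2s)-p'(s)\big)\le\tau\int_s^{2s}\sigma p''(\sigma)\,d\sigma.$$
On $[0,2^{-J}]$, it is at most $\tau4^{-J}Q\nu R^2\le\tau\nu R^2$. So the squared increments of $x(\eta_s)$ over these $J+1\le\log_2Q$ intervals sum to at most $\frac32\tau R^2$. Since $x(\eta_0)=v$ and $x(\eta_1)=x^*$, the Cauchy–Schwarz inequality completes the proof. ∎

**Lemma 4.2** *The output of Algorithm 3.1 satisfies (6).*

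*Proof* Put $R_0=\|z-z^*\|$. If $\nu\ge3L$, the inclusion in (6) is immediate. Also $\|z^+-z^*\|\le LR_0/\nu\le R_0/3$, so $\|r\|\le\frac43LR_0\le\nu R_0/2$.

Otherwise, every recursive call multiplies $\nu$ by at least 16, and we may assume by induction that these calls satisfy (6).

*The smoothing step.* The exact solution of the subproblem in (7) is the image of $\bar z$ under a resolvent of $T+\nu I-q$. By (5) and (6),
$$\|r'\|\le8\nu\|\bar z-z^*\|,\qquad\|z^+-\bar z\|\le\tfrac32\|\bar z-z^*\|.$$
Therefore
$$r\in T(z^+)+\nu z^+-q,\qquad\|r\|\le32\nu\|\bar z-z^*\|. \tag{10}$$
In particular, $R=\|r^0\|/\nu\le32R_0$. Since $Q\le Q_0$, Lemma 4.1 gives $\|v-x^*\|\le2^{-13}R$.

*The inertial iteration.* Define
$$P(\xi)=\min_x\max_y\Big\{\mathcal L(x,y)+\tfrac\Lambda2\|x-\xi\|^2-\tfrac\Lambda2\|y-y^0\|^2\Big\}.$$
This is the Moreau envelope of a $\nu$-strongly convex function with minimizer $v$. Hence $P$ satisfies the hypotheses of Lemma 2.3 with $m=\Lambda/Q$.

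The exact gradient step $\hat\xi^k-\nabla P(\hat\xi^k)/\Lambda$ is the $x$-part of $(T+Q\nu I)^{-1}(q+\Lambda(\hat\xi^k,y^0))$. Put $\mathcal U_k=\mathcal U(\xi^k,\xi^{k-1})$. The point $\hat\xi^k$ is a convex combination of $\xi^k$ and $\xi^{k-1}+\sqrt Q(\xi^k-\xi^{k-1})$, and both lie within $\mathcal U_k$ of $v$. By (5) and (6), $\xi^{k+1}$ therefore differs from the exact step by at most
$$2^{-\ell}\|(\hat\xi^k,y^0)-z^*\|\le2^{-\ell}(\mathcal U_k+2R).$$

Since $\|\nabla P\|^2\le2\Lambda(P-P(v))$, the function $\mathcal U$ is $\sqrt{2Q}$-Lipschitz in its first argument. Using Lemma 2.3 and $2^\ell\ge2^{18}Q$, we obtain
$$\mathcal U_{k+1}\le\Big(1-\frac1{2\sqrt Q}\Big)\mathcal U_k+\frac{\sqrt{2Q}}{2^\ell}(\mathcal U_k+2R)\le\Big(1-\frac1{4\sqrt Q}\Big)\mathcal U_k+\frac{2^{-16}R}{\sqrt Q}.$$
Also $\mathcal U_0\le\sqrt{Q+1}\,\|x^0-v\|\le3\sqrt Q\,R$. Hence
$$\|\xi^K-v\|\le\mathcal U_K\le3\sqrt Q\,e^{-\ell}R+2^{-14}R\le2^{-13}R.$$

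Thus $\|\xi^K-x^*\|\le2^{-12}R$, and by symmetry the same bound holds for $\eta^K-y^*$. It follows that $\|(\xi^K,\eta^K)-z^*\|\le2^{-11}R\le R_0/64$. Applying (10) to Step 3 gives (6). ∎

**Theorem 4.1** *Suppose that Assumption 4.1 holds, and let $0<\varepsilon\le1/2$. Put $\nu=\mu/4$, and repeatedly replace $z$ by the point returned by $S_\nu(\nu z,z)$. Then the distance to the solution of (1) is reduced by the factor $\varepsilon$ within*
$$c_2\,\kappa^{1/2+c_1\varphi^2\ln(1/\varphi)}\,\ln^2(2\kappa)\,\ln(1/\varepsilon)$$
*evaluations of $F$ and of resolvents of $B$.*

*Proof* Let $\bar z$ solve (1). By (5) and (6), the vector $r-\nu(z^+-z)$ belongs to $T(z^+)$ and has norm at most $2\nu\|z-\bar z\|$. As $T$ is $\mu$-strongly monotone, each call halves the distance to $\bar z$.

It remains to bound the number $n(k)$ of evaluations of $F$ in one call, where $k=3L/\nu$. The number of resolvents is $n(k)/2$. We have $n(k)=2$ for $k\le1$. For $k>1$,
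$$n(k)\le2n(k/16)+c_3\sqrt Q\,(\log_2Q)^2\,n(k/Q), \tag{11}$$
with $c_3\ge1$. Define $\sigma>1/2$ by
$$Q_0^{\sigma-1/2}=4c_3(\log_2Q_0)^2.$$
Since $\log_2Q_0=2^{-27}/\tau$, we have $\sigma-1/2\le c_1\varphi^2\ln(1/\varphi)$.

We show by induction on the depth of the recursion that
$$n(k)\le\bar n(k):=32c_3k^\sigma(\log_2 16k)^2\qquad(k\ge1).$$
The first term in (11) is at most $4+\bar n(k)/2\le\frac34\bar n(k)$. For the second term there are two cases.

- If $k\le Q_0$, then $k\le Q\le16k$, and the term is at most $8c_3\sqrt k(\log_2 16k)^2\le\bar n(k)/4$.
- If $k>Q_0$, then $Q=Q_0$, and the term is at most $c_3Q_0^{1/2-\sigma}(\log_2Q_0)^2\,\bar n(k)=\bar n(k)/4$.

Taking $k=12\kappa$ completes the proof. ∎

## 5 Lower bounds

In this section $B=0$, all blocks are $\ell^2$, and $0<\varepsilon\le1/2$. We write $e_1$ for the first unit vector.

We begin with the affine case. The exponent is classical in the theory of polynomial iterations; see Eiermann et al. (1985) for that theory, and Nesterov (2004) for $\varphi=0$. We include a short proof.

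**Proposition 5.1** *Let $0\le\varphi<\pi/2$ and $\kappa=L/\mu\ge10$. Consider the $L$-Lipschitz, $\mu$-strongly monotone affine operators on $\ell^2$ whose linear part has numerical range in $\{|\arg\lambda|\le\varphi\}$. Every deterministic method with accuracy $\varepsilon$ on this class needs at least $c_4\kappa^{\pi/(2\pi-2\varphi)}\ln(1/\varepsilon)$ evaluations.*

*Proof* By scaling, take $L=5$, so that $\mu\le1/2$. Let $p=2-2\varphi/\pi$, let $S$ be the forward shift, and put $\mathcal T=-(I-S^*)^pS$. This is a Toeplitz operator with symbol
$$(2\sin(\omega/2))^p\,e^{-i\varphi(1-\omega/\pi)},\qquad0<\omega<2\pi.$$
So its norm is at most 4 and its numerical range lies in the sector.

The operator $F(z)=\mathcal Tz+\mu z-e_1$ maps $V_k$ into $V_{k+1}$. Choose $\rho\in[1/2,1)$ with $(1-\rho)^p=\mu\rho$, and put $z^*_j=\rho^j$. Since $Sz^*=z^*/\rho-e_1$ and $S^*z^*=\rho z^*$, we have $F(z^*)=0$. Lemma 2.2 gives $\rho^N\le\varepsilon$, and $\ln(1/\rho)\le2\mu^{1/p}$. ∎

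Our main lower bound uses a chain with two kinds of links. Weak skew links make the solution decay slowly, but they are built so that they never reveal a new coordinate. New coordinates can be reached only along long symmetric links.

The weak link is the following function of four real variables. With $u=x-x'$, $v=y-y'$ and $d=u-v$, put
$$h(x,x',y,y')=\tfrac12(y+y')u-\tfrac14(u^2-v^2)-\tfrac34d|d|+\tfrac12(d-x')_+^2-\tfrac12(-d-y')_+^2. \tag{12}$$

**Lemma 5.1** *The function $h$ has the following properties.*

*(i) $\nabla h$ is 22-Lipschitz, and $\nabla h(0)=0$.*

*(ii) $h+\frac32(u^2-v^2)$ is convex in $(x,x')$ and concave in $(y,y')$.*

*(iii) If $x'=y'=0$, then $\partial_{x'}h=\partial_{y'}h=0$ for all $x,y$.*

*(iv) If $|d|<\min\{x',y'\}$, the last two terms of (12) vanish in a neighbourhood of the point.*

*Proof* The gradients of the five terms are Lipschitz with constants $1,1,6,7,7$, and they vanish at the origin. This gives (i).

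For (ii), fix $y,y'$. The first term is linear and the fourth is convex. The other three are functions of $u$ whose second derivatives are at least $-\frac12$, $-\frac32$ and $-1$. Adding $\frac32u^2$ therefore gives a convex function.

Now fix $x,x'$. The first term is linear and the fifth is concave. The other three are functions of $v$ whose second derivatives are at most $\frac12$, $\frac32$ and $1$. Subtracting $\frac32v^2$ gives a concave function.

At $x'=y'=0$ we have $u=x$ and $v=y$, so
$$\partial_{x'}h=\tfrac12d+\tfrac32|d|-2d_+-d_-=0,\qquad\partial_{y'}h=\tfrac12d-\tfrac32|d|+d_++2d_-=0.$$
This proves (iii), and (iv) is immediate. ∎

**Theorem 5.1** *Let $0<b\le L$ and $0<\mu_x,\mu_y\le L/10$. Consider the $L$-Lipschitz saddle operators on $\ell^2\times\ell^2$ with moduli $\mu_x,\mu_y$ and coupling at most $b$. Every deterministic method with accuracy $\varepsilon$ on this class needs at least*
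$$c_5\sqrt{\frac L{\mu_x}+\frac L{\mu_y}+\frac{Lb}{\mu_x\mu_y}}\;\ln\frac1\varepsilon$$
*evaluations.*

*Proof* Let $c_0\le1/57$ be a small absolute constant, to be fixed below.

Suppose first that $\max\{\mu_x,\mu_y\}>c_0b$. Then the square root is $O(\sqrt{L/\min\{\mu_x,\mu_y\}})$. It suffices to use the symmetric example of Proposition 5.1, with $\varphi=0$, in the block with the smaller modulus.

Suppose now that $\max\{\mu_x,\mu_y\}\le c_0b$. Then the third term under the root is the largest. By scaling, take $b=57$, and put $n=\lfloor\sqrt{L/b}\rfloor\ge1$.

*Construction.* Index the coordinates of $x$ by the pairs $(j,i)$, with $j\ge1$ and $0\le i<n$, in lexicographic order. Call $x_j:=x_{j,0}$ a *junction*, and call the other coordinates *interior*. Put
$$\zeta_{j,0}=x_j,\qquad\zeta_{j,i}=\sqrt n\,x_{j,i}\ \ (0<i<n),\qquad\zeta_{j,n}=x_{j+1},$$
$$\Gamma_j(x)=\frac{3n}2\sum_{i=0}^{n-1}(\zeta_{j,i}-\zeta_{j,i+1})^2.$$
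Use the same notation for $y$. Write $u_j=x_j-x_{j+1}$, $v_j=y_j-y_{j+1}$ and $h_j=h(x_j,x_{j+1},y_j,y_{j+1})$. With scalars $s_1,s_2$ to be chosen, define
$$\Phi(x,y)=\sum_{j\ge1}\big[\Gamma_j(x)-\Gamma_j(y)+h_j\big]+\frac{\mu_x}2\|x\|^2-\frac{\mu_y}2\|y\|^2-s_1x_1+s_2y_1. \tag{13}$$

*Membership in the class.* By the Cauchy–Schwarz inequality, $\Gamma_j(x)-\frac32u_j^2$ is a nonnegative quadratic form, and hence convex. Together with Lemma 5.1(ii), this shows that $\Phi$ has the required moduli.

Summing separately over even and odd $j$ shows that the gradient of $\sum h_j$ is 44-Lipschitz. No other term couples the blocks, so the coupling is at most $44\le b$. The Hessian of $\sum\Gamma_j$ has norm at most $12n^2$. So $F$ is Lipschitz with constant $12n^2+45\le57n^2\le L$.

*One new coordinate per evaluation.* Let $z\in V_k$. If a junction lies beyond position $k$, its coordinates vanish in both blocks, and so do those of the next junction. By Lemma 5.1(i) and (iii), the partial derivatives of $\sum h_j$ at that junction vanish. The quadratic terms are tridiagonal, and the linear terms involve only the first coordinates. Hence $F(V_k)\subseteq V_{k+1}$.

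*The solution.* The interior coordinates do not occur in $h_j$, so we can eliminate them. Minimizing $\Gamma_j(x)+\frac{\mu_x}2\sum_{0<i<n}x_{j,i}^2$ over them gives a nonnegative quadratic form that is symmetric in $x_j,x_{j+1}$. Write it as
$$a_1(x_j-x_{j+1})^2+a_2(x_j+x_{j+1})^2=(a_1-a_2)u_j^2+2a_2(x_j^2+x_{j+1}^2).$$
Testing with linearly interpolated $\zeta_{j,i}$ gives $0\le a_1\le2$ and $0\le a_2\le\mu_x/8$. The same applies to $y$.

Consider a point at which the condition in Lemma 5.1(iv) holds for every $j$. For $j\ge2$, the equations at the junctions are then the stationarity conditions of
$$\sum_j\Big[\tfrac12(y_j+y_{j+1})u_j+\Omega(u_j,v_j)+\tfrac{m_x}2x_j^2-\tfrac{m_y}2y_j^2\Big].$$
Here $\mu_x\le m_x\le2\mu_x$ and $\mu_y\le m_y\le2\mu_y$. The function $\Omega$ is $C^1$ and positively homogeneous of degree two, and $|\nabla\Omega(u,v)|\le c_6(|u|+|v|)$.

We look for a solution of the form $(x_j,y_j)=\rho^j(X,Y)$, with $\rho=e^{-\theta}$ and $X,Y,\theta>0$. Put $\delta=2\cosh\theta-2\le\sinh^2\theta$. By homogeneity, the equations for all $j\ge2$ reduce to
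$$m_xX-Y\sinh\theta=\delta\,\Omega_u(X,Y),\qquad X\sinh\theta-m_yY=\delta\,\Omega_v(X,Y). \tag{14}$$
For $(\alpha,\beta)\in[\frac12,2]^2$, set
$$X=m_x^{-1/2},\qquad Y=\beta m_y^{-1/2},\qquad\sinh\theta=\alpha\sqrt{m_xm_y}.$$
Then (14) becomes
$$1-\alpha\beta=\epsilon_1,\qquad\alpha-\beta=\epsilon_2, \tag{15}$$
where $\epsilon_1=\delta\,\Omega_u/\sqrt{m_x}$ and $\epsilon_2=\delta\,\Omega_v/\sqrt{m_y}$ depend continuously on $(\alpha,\beta)$. Let $\bar m=\max\{m_x,m_y\}\le114c_0$. Since $\delta\le4m_xm_y$, we have $|\epsilon_1|,|\epsilon_2|\le12c_6\bar m$.

For given small right-hand sides, (15) has a unique positive solution. It is close to $(1,1)$ and depends continuously on them. For small $c_0$, Brouwer's theorem therefore yields a solution of (14) with $(\alpha,\beta)\in[\frac12,2]^2$.

Decrease $c_0$ so that also $\theta\le\frac12\ln2$ and $4\bar m<1/2$. Then
$$(1-\rho)|X-Y|\le2\sqrt{m_xm_y}\max\{X,Y\}\le4\bar m\min\{X,Y\}<\rho\min\{X,Y\}.$$
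So the condition in Lemma 5.1(iv) does hold for every $j$. Finally, choose $s_1,s_2$ so that the two equations for $j=1$ hold. We have found the zero $z^*$ of $F$.

*Conclusion.* The interior coordinates are fixed linear functions of the adjacent junctions. Hence each group of $n$ coordinates of $z^*$ is $\rho$ times the preceding group, and
$$\operatorname{dist}(z^*,V_N)\ge\rho^{\lceil N/n\rceil}\|z^*\|.$$
By Lemma 2.2, accuracy $\varepsilon$ requires
$$N\ge n\Big(\frac{\ln(1/\varepsilon)}\theta-1\Big)\ge\frac{n\ln(1/\varepsilon)}{2\theta}.$$
Since $n\ge\frac12\sqrt{L/b}$, $\theta\le4\sqrt{\mu_x\mu_y}$ and $b=57$, the result follows. ∎

For the relative measure of coupling we use a different mechanism. The block $y$ controls the stiffness of a chain in $x$. Links are soft until they are discovered, but very stiff at the solution.

**Theorem 5.2** *Let $0<\varphi<\pi/2$ and $\kappa=L/\mu\ge14$. Consider the $L$-Lipschitz saddle operators on $\ell^2\times\ell^2$ with both moduli $\mu$ and angle at most $\varphi$. Every deterministic method with accuracy $\varepsilon$ on this class needs at least*
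$$c_7\,\kappa^{1/(1+\cos\varphi)}\ln(1/\varepsilon)$$
*evaluations.*

*Proof* By scaling, take $L=7$, so that $\mu\le1/2$. Put $a=1+\cos\varphi$ and $\gamma=1-\cos\varphi$. Then $a+\gamma=2$ and $\tau=\gamma/a$.

*One link.* Let $\psi(d,w)=|d|^aw^\gamma/a$ for $w\ge0$, and define
$$\chi(d,y)=\max_{w\ge0}\Big\{\psi(d,w)-\frac\tau2(w-y)^2\Big\}.$$
This function is convex in $d$, concave in $y$, and positively homogeneous of degree two. The maximizer $w$ is unique and continuous in $(d,y)$. Hence $\chi$ is $C^1$, with
$$\chi_d=\operatorname{sign}(d)|d|^{a-1}w^\gamma,\qquad\chi_y=\tau(w-y).$$
If $d\ne0$, then $w>0$ and $\chi_y=\psi_w=\tau|d|^aw^{\gamma-1}$. For $y=0$ this gives $w=|d|$, so
$$\chi_d(d,0)=d. \tag{16}$$

Consider a segment in $\{w>0\}$ whose endpoints have $d\ne0$. The gradient of $\psi$ is absolutely continuous along it. Let a dot denote differentiation along the segment, and put $\alpha=\dot d/d$ and $\beta=\dot w/w$. Then, almost everywhere,
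$$(\psi_d)^{\cdot}\,\dot d=|d|^aw^\gamma(\alpha^2\cos\varphi+\gamma\alpha\beta),\qquad-(\psi_w)^{\cdot}\,\dot w=|d|^aw^\gamma(\tau\beta^2\cos\varphi-\gamma\alpha\beta).$$
Since $\gamma(1-\tau)=2\tau\cos\varphi$, the two weighted sums in (4) become
$$|d|^aw^\gamma(\alpha+\tau\beta)^2\cos\varphi\qquad\text{and}\qquad\tau|d|^aw^\gamma(\alpha-\beta)^2\cos\varphi.$$
Both are nonnegative. Integrate them and use $w=y+\chi_y/\tau$. We find that the pair
$$\big(\Delta\chi_d\,\Delta d,\ \ -\Delta\chi_y\,\Delta y-|\Delta\chi_y|^2/\tau\big) \tag{17}$$
satisfies (4) in place of $(E_x,E_y)$. By continuity, this remains true when an endpoint has $d=0$.

*The chain.* Put $\lambda=\mu/(\tau+\mu)$ and $W=\lambda^{-\tau}>1$. By the intermediate value theorem, there is $\delta\in(0,\mu/W)$ such that
$$W\delta\vartheta=\mu,\qquad\text{where }\vartheta=1+\frac\mu{5+\delta}.$$
Define $\rho\in(1/2,1)$ by $(1-\rho)^2/\rho=\delta$. Let $(Dx)_j=x_j-x_{j+1}$, and put
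$$M=5I-D^*D+\frac{1-\rho}\rho\,e_1e_1^*,\qquad\text{so that }I\preceq M\preceq6I.$$
With $s=W\vartheta(1-\rho)$, define
$$\Phi_0(\xi,y)=\sum_j\chi((D\xi)_j,y_j)-s\xi_1,$$
$$\Phi_1(x,y)=\min_\xi\Big\{\Phi_0(\xi,y)+\tfrac12\langle M(x-\xi),x-\xi\rangle\Big\},$$
$$\Phi(x,y)=\Phi_1(x,y)+\tfrac\mu2\|x\|^2-\tfrac\mu2\|y\|^2.$$
By homogeneity, $\nabla\chi$ has linear growth, so $\Phi_0$ is finite and differentiable on $\ell^2\times\ell^2$.

*Membership in the class.* The function $\Phi_1$ is convex in $x$ and concave in $y$. Let $\xi$ be the minimizer in its definition. Then
$$g_x=M(x-\xi)=\nabla_\xi\Phi_0(\xi,y),\qquad g_y=\nabla_y\Phi_0(\xi,y)$$
are a subgradient of $\Phi_1$ in $x$ and a supergradient in $y$. Sum (17) over the links and use $\xi=x-M^{-1}g_x$. For the map $(x,y)\mapsto(g_x,-g_y)$, this shows that the pair
$$\big(E_x-\langle\Delta g_x,M^{-1}\Delta g_x\rangle,\ \ E_y-\|\Delta g_y\|^2/\tau\big)$$
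satisfies (4). Hence so does $(E_x,E_y)$. Adding the two inequalities also gives
$$E_x+E_y\ge\tfrac16\big(\|\Delta g_x\|^2+\|\Delta g_y\|^2\big).$$
So the map is 6-Lipschitz, and $\Phi_1$ is $C^1$ with gradient $(g_x,g_y)$. Consequently, the saddle operator $F$ of $\Phi$ belongs to the class.

*Two new coordinates per evaluation.* Let $(x,y)\in V_k$. The gradient in $\xi$ of the function being minimized is
$$(M+D^*D)\xi+D^*\big(\chi_d(D\xi,y)-D\xi\big)-Mx-se_1,$$
where $\chi_d$ acts coordinatewise. The operator $M+D^*D$ is diagonal. By (16), all the other terms are supported on the first $k+1$ coordinates. Thus the minimizer over those coordinates is the global minimizer. It follows that $F(V_k)\subseteq V_{k+2}$.

*The solution.* Let $x^*_j=\rho^j$. Then
$$D^*Dx^*=-\delta x^*+(1-\rho)e_1,\qquad Mx^*=(5+\delta)x^*.$$
Set $\xi=\vartheta x^*$, $w=\lambda^{-1/a}D\xi$ and $y^*=(1-\lambda)w$. In each link, $\psi_w=\tau\lambda w_j=\tau(w_j-y_j^*)$, so $w_j$ is the maximizer that defines $\chi$. Therefore
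$$\chi_y(D\xi,y^*)=\tau\lambda w=\mu y^*,\qquad\chi_d(D\xi,y^*)=WD\xi.$$
Moreover,
$$\nabla_\xi\Phi_0(\xi,y^*)=W\vartheta D^*Dx^*-se_1=-\mu x^*=M(x^*-\xi).$$
So $\xi$ is the minimizer at $z^*=(x^*,y^*)$, and $F(z^*)=0$.

*Conclusion.* Both blocks of $z^*$ are geometric with ratio $\rho$. Lemma 2.2 gives $\rho^{2N}\le\varepsilon$. Since $W\ge(\tau/\mu)^\tau\ge\frac12\mu^{-\tau}$, we have
$$\ln(1/\rho)\le\sqrt\delta\le\sqrt{\mu/W}\le\sqrt2\,\mu^{(1+\tau)/2}.$$
Finally, $(1+\tau)/2=1/(1+\cos\varphi)$. ∎

## 6 Comparisons with existing results

*Absolute coupling.* When $b$ is of order $L$, the two bounds in (3) coincide. Lin et al. (2020) attained them up to logarithmic factors, and Kovalev and Gasnikov (2022) removed those factors. For bilinear coupling, and hence for quadratic $\Phi$, the lower bound in (3) is attained for every $b$; see Kovalev et al. (2022), Thekumparampil et al. (2022) and Jin et al. (2022).

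The earlier lower bounds use quadratic examples, so no choice of such an example could have closed the gap. For instance, take $\mu_x=\mu_y=\mu$ and $b=\sqrt{L\mu}$. Quadratic problems then cost about $\kappa^{1/2}$ evaluations, whereas Theorem 5.1 shows that general problems cost about $\kappa^{3/4}$.

*Relative coupling.* For quadratic $\Phi$, the symmetric part $H$ of $F'$ is block diagonal and can be applied through evaluations of $F$. By Lemma 2.1, the step
$$z\mapsto z-\cos^2\varphi\,H^{-1}F(z)$$
contracts the $H$-norm by the factor $\sin\varphi$. Applying $H^{-1}$ approximately by conjugate gradients gives $O_\varphi(\sqrt\kappa\ln(\kappa/\varepsilon))$ evaluations. This is the idea of Concus and Golub (1976) and Widlund (1978). Theorem 5.2 shows that, at every positive angle, the exponent $1/2$ fails for nonlinear problems.

Azizian et al. (2020) obtain local acceleration for games from the shape of the spectrum. Shugart and Altschuler (2025) prove that quadratic min-max problems are strictly easier than the corresponding variational inequalities under the usual Lipschitz and monotonicity assumptions. Their separation is by constant factors. Under a small-angle assumption, Theorem 4.1 and Proposition 5.1 give a separation that is polynomial and holds globally for nonlinear problems.

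*Borrowed techniques.* Inserting a long quadratic chain between the links of another chain is a device of Carmon et al. (2021). Li et al. (2021) used it for nonconvex min-max problems. Smoothing a hard example by infimal convolution appears in Guzmán and Nemirovski (2015). Accelerated proximal iterations in one block go back to Güler (1992) and are used by Lin et al. (2020) and Wang and Li (2020). The recursion in Algorithm 3.1 follows the pattern of a multigrid W-cycle.

To our knowledge, the link (12), the variable-stiffness chain of Theorem 5.2, and Lemma 4.1 are new.

## 7 An application

We return to (1) and ask what it is worth to have $C$ and $A$ separately, as a three-operator splitting method does.

Let $\mu_x=\mu_y=\mu$. Suppose that $C$ is the gradient of a block-separable, $L$-smooth, $\mu$-strongly convex function, and that $A$ is the $b$-Lipschitz operator (2) of a convex–concave function. With separate evaluations of $C$ and $A$, the cost is of order $\sqrt{L/\mu}+b/\mu$, up to a logarithmic factor; see Jin et al. (2022) and, for general monotone $A$, Lee et al. (2026).

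**Corollary 7.1** *Let $b\le L$, $\mu\le c_0b$ and $0<\varepsilon\le1/2$, with $c_0$ as in the proof of Theorem 5.1. On the class just described, in $\ell^2\times\ell^2$ and with $B=0$, every deterministic method that evaluates only $C+A$ needs at least*
$$c_5\,\frac{\sqrt{Lb}}\mu\,\ln\frac1\varepsilon$$
*evaluations to reach accuracy $\varepsilon$. This holds even if $C$ is required to be affine.*

*Proof* In (13), let $A$ be the operator (2) of $\sum_j[h_j+\frac32(u_j^2-v_j^2)]$. This function is convex–concave by Lemma 5.1, and $A$ is Lipschitz with constant at most $44+12\le b$.

The remainder $C=F-A$ is the gradient of a block-separable, $\mu$-strongly convex quadratic. Its Lipschitz constant is at most $12n^2+1\le L$. The construction in Lemma 2.2 preserves this decomposition, so the proof of Theorem 5.1 applies. ∎

Thus, when $b=\sqrt{L\mu}$, knowing the splitting saves a factor of order $\kappa^{1/4}$, up to logarithms.

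## 8 Conclusions

We have determined, up to logarithmic factors, the deterministic dimension-free complexity of smooth, strongly convex–strongly concave problems with a given coupling constant. The worst cases are not quadratic, and no deterministic use of inertia recovers the rate available for bilinear coupling. When the coupling is measured by an angle, the exponent exceeds $1/2$ by $\varphi^{2+o(1)}$ as $\varphi\to0$. For general monotone equations, the excess is at least $\varphi/(2\pi)$.

Two questions remain open. We do not know whether $1/(1+\cos\varphi)$ is the exact exponent, and our lower bounds do not cover randomized methods.
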